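# Limits of Approximate Equilibrium in Competitive Charging Station Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close competing charging stations can come to a pure pricing equilibrium when none exists. We use the two-stage game of Yuan, Huang and Zhang, in which plug-in electric vehicles (PEVs) choose a station by price, distance and waiting time, and prices lie between a common floor and cap. We allow $n$ stations on a road network, and call a price vector an $\alpha$-equilibrium if no station can multiply its operating profit by more than $\alpha$. With two stations, the best factor that can be guaranteed is exactly 2. On a line, it tends to 2 for every $n\ge2$ as waiting costs become small relative to the travel costs between stations. Side roads change the answer. On trees with four stations and unequal electricity costs, no finite factor can be guaranteed. With equal costs, a $2n(2+\ln n)$-equilibrium exists on every network, and no factor below $n$ can be guaranteed even on trees. If the cap is high enough relative to distances and waiting costs, the best factor is exactly $n$.

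## I. Introduction

Public charging of PEVs is sold by operators who set their own prices within regulated limits. A driver weighs these prices against the trip to a station and the wait there. Each operator's demand therefore depends on its rivals' prices and on the choices of all drivers.

Yuan, Huang and Zhang [1] model this market as a two-stage game with two stations on a line. They prove that the drivers' equilibrium is unique. They also prove that a pure pricing equilibrium exists under conditions on the best responses, and report that one of these conditions, monotonicity, is sometimes hard to meet. They leave pricing with more stations and on road networks for future work.

Exact pure equilibria can fail to exist in spatial competition [2], so an unconditional existence theorem must tolerate some gain from deviating. This raises two questions:

- How large must the tolerated gain be in the model of [1]?
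- The road in [1] has no major branches. Does the answer survive when branches and more stations are added?

We measure the gain by the factor $\alpha$ by which a station can raise its operating profit. Our contributions are as follows.

- *Exact factor in the original model:* Two stations always have a 2-equilibrium. No smaller factor can be guaranteed, even on a line with identical stations that can each serve all PEVs. With short queues, a factor close to 2 holds for any number of stations on a line.
- *No finite factor with side roads:* For every $\alpha$, we construct a tree with four stations and no $\alpha$-equilibrium. The stations have identical chargers, and one buys electricity slightly more cheaply than the others.
- *Nearly tight bounds with equal costs:* If all stations pay the same electricity price, the best factor over all road networks lies between $n$ and $(1+o(1))\,n\ln n$. The upper bound needs no assumption on the best responses or on the convexity of the waiting times.

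Section II reviews related work, and Section III gives the model. Section IV treats two stations and lines, Section V gives the lower bounds on trees, and Section VI gives the general upper bound. Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Spatial and congested price competition

D'Aspremont, Gabszewicz and Thisse [2] showed that undercutting can destroy pure price equilibria on Hotelling's line. Our example for the factor 2 is a quantitative form of their argument. Osborne and Pitchik [3] studied the mixed equilibria. Heijnen and Soetevent [4] showed that pure equilibria can fail on graphs even with quadratic travel costs, and Acemoglu and Ozdaglar [5] showed that they can fail under congestion.

Babaioff, Lucier and Nisan [6] studied sellers with captive and shared markets, and Hajiaghayi and Shin [7] proved that additively approximate mixed equilibria of that model are PPAD-complete. Armstrong and Vickers [8] analyzed sellers whose sets of potential customers are nested. Our lower bound $n$ borrows this nested pattern.

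### B. Approximate pure equilibria

Christodoulou *et al.* [9] proved that $n$-player weighted congestion games have $n$-approximate pure equilibria. Their players choose resources, not prices. Bhaskar and Pyne [10] bounded additive approximations in location games on a line. The closest pricing result we know is by Chaudhury *et al.* [11]. They exhibit a two-seller data market with no 1.363-approximate equilibrium, and obtain a factor 2 against uniform-price deviations by allowing nonlinear tariffs. Their buyers have budgets and may buy from several sellers.

### C. Summary

The pricing literature above establishes the failure of exact equilibria, turns to mixed strategies, or gives constant bounds in a different market. To our knowledge, it does not determine the worst-case factor for spatial price competition or its dependence on the number of sellers.

## III. Problem Formulation and Game Model

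A *road network* is a connected finite graph whose edges are roads, with total length $\Lambda$. PEVs are spread uniformly along the roads. There are $n\ge2$ stations at distinct points. Let $t_i(x)$ be the distance from $x$ to station $i$, and let $d_{ij}$ be the distance between stations $i$ and $j$. Put $g=\min_{i\ne j}d_{ij}$ and $\Delta=\max_{i,j} d_{ij}$.

We choose the unit of money so that travel costs 1 per unit length, and measure the price of a full charge from the floor. Thus station $i$ chooses $p_i\in[0,P]$, where $P>0$ is the cap. Its margin at the floor is $a_i\ge0$. In the notation of [1], $a_i$ is proportional to $p_{\min}-c_i$, so equal electricity costs mean equal $a_i$.

### A. PEV Station Selection Game in Stage II

The *load* $y_i$ of station $i$ is the mass of PEVs that select it, with unit mass per unit length. A PEV at $x$ that selects station $i$ pays
$$t_i(x)+p_i+q_i(y_i).$$
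The waiting cost $q_i$ is continuous and strictly increasing on $[0,K_i)$, with $q_i(0)=0$. It tends to infinity at the capacity $K_i$ and is infinite from there on. We assume $\sum_iK_i>\Lambda$. The $M/G/k$ formula used in [1] has these properties. At an equilibrium, almost every PEV mixes only among its cheapest stations.

**Lemma 1.** *For every $p\in\mathbb R^n$, a Stage II equilibrium exists and its load vector $D(p)$ is unique. Moreover:*

1. *$D$ is continuous, $\sum_iD_i=\Lambda$, and $D(p+h\mathbf 1)=D(p)$ for all $h\in\mathbb R$.*
2. *If $p'\le p$ and $p_i'=p_i$, then $D_i(p')\le D_i(p)$. Hence $D_i$ is nonincreasing in $p_i$.*
3. *$D=\nabla W$ for a nondecreasing supermodular function $W$ with $W(p+h\mathbf1)=W(p)+h\Lambda$.*

The proof is in Appendix A.

Let $\eta=\max_iq_i(\Lambda)$. It is finite when every station has FULL capacity in the terminology of [1]. We often use the following rule:
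$$t_i(x)+p_i+\eta<t_j(x)+p_j\quad\Longrightarrow\quad\text{the PEVs at $x$ do not use station $j$.}\tag{1}$$
In particular, if station $j$ has positive load, then $p_j\le p_i+d_{ij}+\eta$ for all $i$. We say that a station *wins* a set of PEVs if it serves all of them.

Our examples hold for all sufficiently small $\eta$. They can therefore be realized with identical $M/M/1$ stations whose charging rate is high enough.

### B. Charging Station Pricing Game in Stage I

The operating profit of station $i$ and its best-response profit are
$$\pi_i(p)=(p_i+a_i)D_i(p),\qquad R_i(p)=\max_{s\in[0,P]}\pi_i(s,p_{-i}).$$
We omit the fixed costs of [1], which do not affect best responses. By Lemma 1, both $\pi_i$ and $R_i$ are nondecreasing in the other stations' prices.

**Definition 1.** For $\alpha\ge1$, a vector $p\in[0,P]^n$ is an *$\alpha$-equilibrium* if $R_i(p)\le\alpha\,\pi_i(p)$ for every $i$.

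The game of [1] is the case of two stations on a line, and its pricing equilibria are the 1-equilibria.

## IV. Two Stations and Roads without Branches

**Theorem 1.** *Two stations have a 2-equilibrium on every road network, for all waiting costs and electricity costs.*

The proof is in Appendix B. One station charges the cap, and the other takes its best price among those that give it at most half of the market.

On a line, a different rule handles any number of stations. Each station charges about half of the price at which it would lose all its customers.

**Theorem 2.** *Let the road be a line and let $n\ge2$.*

1. *If $\eta<g/2$, then for all electricity costs there is an $\alpha$-equilibrium with*
$$\alpha=2\,\frac{g+\eta}{g-2\eta}.$$
2. *For every $\alpha<2$, there are a line, $n$ locations and a cap such that, with all $a_i=0$ and $\eta$ sufficiently small, no $\alpha$-equilibrium exists.*

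The proof is in Appendix C. The example in part 2 with $n=2$ belongs to the FULL-FULL scenario of [1]. Thus the conditions in Theorem 6 of [1] can be dropped altogether at the cost of a factor 2, and at no smaller cost.

## V. Lower Bounds on Roads with Branches

A *town* of mass $m$ is a dead-end road of length $m$ with no station on it. All its PEVs face the same differences $t_i-t_j$ as a PEV at its junction. The examples below are highways with towns and side roads, and the PEV density remains uniform.

### A. Unequal electricity costs

**Theorem 3.** *For every $n\ge4$ and every $\alpha\ge1$, there is a tree with $n$ stations, $P=1$, $a_1=1/(20\alpha)$ and $a_2=\dots=a_n=0$ that has no $\alpha$-equilibrium when $\eta$ is sufficiently small.*

The proof is in Appendix D. Competition with station 4 holds station 3 near the floor. Stations 1 and 2 then play a game like matching pennies. Station 1 wants a low price when station 2 is high, and a high price when station 2 is low. Station 2 wants to do the same as station 1. Each of these preferences is stronger than the factor $\alpha$.

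### B. Equal electricity costs

**Theorem 4.** *Let $n\ge2$.*

1. *For every $\alpha<n$ and $P\ge1$, there is a tree with $n$ stations, $\Delta\le2n$ and all $a_i=0$ that has no $\alpha$-equilibrium when $\eta$ is sufficiently small.*
2. *On every network with $\Delta+\eta\le(1-1/n)P$, an $n$-equilibrium exists for all electricity costs.*

The proof is in Appendix E. In the example, nested markets force all prices to be nearly equal. Some station then serves at most a $1/n$ share, and a tiny price cut wins it almost everything.

For $P\ge4n+2$ and $\eta\le1$, the example meets the condition of part 2. Hence $n$ is the exact factor under that condition.

**Remark 1.** Drivers in [1] have no preferred direction of travel. This assumption is also needed for Theorem 2(1). Suppose that all PEVs on a line head to the right and pay only for turning back, so that $t_i(x)=\max\{x-x_i,0\}$ for a station at $x_i$. Appendix E shows that no factor below $n$ can then be guaranteed, although there are no branches.

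## VI. Computing a General Upper Bound

Theorem 3 rules out any bound that covers all costs and caps. With equal costs, the lower bound of Theorem 4 is within a logarithmic factor of the truth.

**Theorem 5.** *Suppose $a_1=\dots=a_n$. Let $\alpha\ge1$ satisfy*
$$\alpha>n(2+\ln\alpha).\tag{2}$$
*Then an $\alpha$-equilibrium exists on every road network, for all waiting costs and every cap.*

Condition (2) holds for $\alpha=2n(2+\ln n)$. Indeed, with $z=2+\ln n$ it reads $2z>z+\ln(2z)$. It also holds for some $\alpha=(1+o(1))\,n\ln n$.

The proof fixes the prices one at a time, always taking the station with the largest best-response profit. The difficulty is that later stations may cut their prices and take an earlier station's customers. The next lemma shows that a station can be protected against such cuts.

**Lemma 2.** *Under the assumptions of Theorem 5, let $U$ be a set of stations, and let $\bar p\in[0,P]^n$ have $\bar p_j=P$ for all $j\in U$. Fix $i\in U$ and put $r=R_i(\bar p)/\alpha$. Then there is $w\in[0,P]^n$, equal to $\bar p$ outside $U$, such that*

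1. *$\pi_i(w)\ge r$, and*
2. *every $j\in U$ has $w_j=0$ or $\pi_j(w)\ge r$.*

Lemma 2 is proved in Appendix F, and Theorem 5 in Appendix G. The construction takes $n$ rounds, but we make no claim about the running time of a round.

## VII. Conclusion

We have bounded how far the existence theorem of [1] can be extended. The best guaranteed factor is 2 for two stations, and tends to 2 on a line as queues become short. On networks it lies between $n$ and $(1+o(1))\,n\ln n$ with equal costs, and it is unbounded for four stations with unequal costs.

The examples are worst cases, with markets of very different sizes. We leave open the logarithmic gap, the case of three stations with unequal costs, and the exact factor for more than two stations on a line with long queues.

## Appendix A: Proof of Lemma 1

We use the potential of Beckmann *et al.* [12]. Let $\omega(x)$ be a measurable probability vector over the stations, put $y_i=\int\omega_i$, and define
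$$W(p)=\min_\omega\ \sum_i\Big(\int\omega_i(x)t_i(x)\,dx+p_iy_i+\int_0^{y_i}q_i\Big).$$
The feasible set is weakly compact in $L^2$. The objective is convex, lower semicontinuous and somewhere finite, so a minimizer exists.

At a minimizer, $y_i<K_i$ for all $i$. Otherwise, moving a little mass from $i$ to a station below capacity would lower the objective. The first-order conditions are therefore the equilibrium conditions, and by convexity every equilibrium is a minimizer. Strict convexity in $y$ makes the loads unique. Adding a constant to all prices does not change the minimizers.

Let $p'\le p$. Put $u_i=p_i+q_i(D_i(p))$, define $u'$ likewise, and let $S=\{i:u_i'>u_i\}$. Every $i\in S$ has $D_i(p')>D_i(p)$. If a PEV uses $i\in S$ at $p'$, then for every $j\notin S$,
$$t_i+u_i<t_i+u_i'\le t_j+u_j'\le t_j+u_j .$$
So this PEV uses only stations of $S$ at $p$. The total load of $S$ is thus at least as large at $p$ as at $p'$, which forces $S=\emptyset$. Hence $u'\le u$, and part 2 follows.

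Together with translation invariance, this gives $\|u-u'\|_\infty\le\|p-p'\|_\infty$ for arbitrary $p$ and $p'$. So $D$ is continuous.

Finally, the definition of $W$ gives
$$D(p')\cdot(p'-p)\le W(p')-W(p)\le D(p)\cdot(p'-p),$$
so $\nabla W=D\ge0$. By part 2, $W$ has increasing differences, and hence it is supermodular [13]. ∎

## Appendix B: Proof of Theorem 1

Label the stations so that $D_1(P,P)\ge\Lambda/2$. By Lemma 1, the prices $s\in[0,P]$ with $D_2(P,s)\le\Lambda/2$ form an interval $[s_0,P]$. Set $p_1=P$, and let $p_2$ maximize $\pi_2(P,\cdot)$ on this interval.

Station 1 earns at least $(P+a_1)\Lambda/2$ and can never earn more than $(P+a_1)\Lambda$. Station 2 cannot gain within $[s_0,P]$. If it can charge some $s<s_0$, then $s_0>0$ and $D_2(P,s_0)=\Lambda/2$. Such a price earns at most
$$(s_0+a_2)\Lambda=2\pi_2(P,s_0)\le2\pi_2(P,p_2).\qquad∎$$

## Appendix C: Proof of Theorem 2

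### A. The upper bound

Let $z_i(p)=\min_{j\ne i}(p_j+d_{ij})\ge g$. The map with coordinates $\min\{P,\,z_i(p)/2-\eta\}$ is a contraction of $[0,P]^n$ in the maximum norm. Let $p$ be its fixed point.

If $i\ne j$ and $p_i\le p_j$, then $2p_j\le p_i+d_{ij}-2\eta$. It follows that
$$\max\{p_i,p_j\}\le d_{ij}-2\eta\qquad\text{for all }i\neq j.$$
By (1), a station $i$ serves no PEV lying beyond another station, whatever price $s\ge0$ it charges against $p_{-i}$. So at $p$, each end segment goes to the nearest station, and each gap is divided between the two stations that bound it.

*Price cuts.* Consider the gap between station $i$ and a neighbor $j$, and put $e=d_{ij}+p_j\ge g$. We have $p_i\le e/2-\eta$. By (1), station $i$ serves at least $(e-p_i-\eta)/2\ge e/4$ of this gap at $p$. At any price $s\ge0$ it serves at most $(e+\eta)/2$. A price cut therefore multiplies its load, and hence its profit, by at most $2(g+\eta)/g$.

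*Price increases.* If $s>p_i$ is feasible, then $p_i=z_i/2-\eta>0$. The load does not rise, and it vanishes if $s>z_i+\eta$. So the profit is multiplied by at most
$$\frac{z_i+\eta}{z_i/2-\eta}\le2\,\frac{g+\eta}{g-2\eta}.$$

### B. The lower bound

Let $P=4$, let $M$ be large, and let $\eta\le M^{-2}$. Place station 1 at $0$ and station 2 at $1$. If $n=2$, the road is $[-M,M^2]$. Otherwise the road is $[-M,2M^2+1]$, with station 3 at $2M^2$ and any further stations to its right.

By (1), at all prices the PEVs left of $M^2-2$ use only stations 1 and 2, and those right of $M^2+3$ use neither. So $D_1+D_2\le M^2+M+3$. Let $Z=[1,M^2-2]$. Rule (1) also gives the following:

- Station 1 wins $[-M,0]$ at any price below $p_2+1-\eta$.
- Station 1 wins $Z$ at any price below $p_2-1-\eta$.
- Station 2 wins $Z$ at any price below $p_1+1-\eta$.

Suppose that $p$ is an $\alpha$-equilibrium with $\alpha<2$. The price $1/2$ gives $R_1\ge M/2$ and $R_2>0$. Hence $p_1\ge1/(5M)$ for large $M$. Both loads are positive, so $|p_1-p_2|\le1+\eta$. Below, $o(1)$ refers to $M\to\infty$.

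*Case 1: station 1 serves some PEVs to the right of station 2.* Then $|p_2-p_1-1|\le\eta$. Either station can win $Z$ by cutting its price by $3\eta$, which is a relative cut of $o(1)$. One of the two has load at most $(M^2+M+3)/2$. It gains a factor $2-o(1)$, a contradiction.

*Case 2: it does not.* Then $\pi_1\le4(M+1)$. Station 1 could win $Z$ at the price $p_2-1-2\eta$ if this is nonnegative, so $p_2\le1+o(1)$. Hence $p_1\le2+o(1)$.

The deviations of station 1 to $p_2+1-2\eta$ and of station 2 to $p_1+1-2\eta$ are thus feasible. Fix $\alpha'\in(\alpha,2)$. For large $M$, these deviations give
$$p_2+1\le\alpha'p_1,\qquad p_1+1\le\alpha'p_2 .$$
Eliminating $p_1$ yields $p_2\ge1/(\alpha'-1)>1$. This contradicts $p_2\le1+o(1)$. ∎

## Appendix D: Proof of Theorem 3

### A. The network

Put $\beta=1/(20\alpha)$, $\varepsilon=\beta^5$ and $\delta=\varepsilon/20$, and let $\eta<\delta/2$.

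The highway is $[-4,8]$. Stations 1, 3 and 4 are at $-4$, $0$ and $4$, and any further stations lie in $[7,8]$. Station 2 is at the end of a side road of length $2-\beta/2-\varepsilon$, which leaves the highway at $-2-\beta/2+\varepsilon$. The highway and this side road form the *skeleton*. We measure masses and profits in units of $14\beta^{-4}$, so the skeleton has mass at most $\beta^4$.

For $i=1,2$, let $v_i=t_3-t_i$. At the highway point $-2-v/2$, where $|v|\le4$, we have
$$v_1=v,\qquad v_2=\min\{\beta,\,v+2\varepsilon\}.$$
Attach four towns at such points:

| Town | $v_1$ | $v_2$ | Mass |
|---|---|---|---|
| $C$ | $2$ | $\beta$ | $1$ |
| $B$ | $2\beta$ | $\beta$ | $1$ |
| $A$ | $\varepsilon$ | $3\varepsilon$ | $\beta^{-2}$ |
| $E$ | $-\varepsilon$ | $\varepsilon$ | $\beta^{-3}$ |

By (1), these towns use only stations 1, 2 and 3. Their PEVs compare $p_1-v_1$, $p_2-v_2$ and $p_3$, each increased by a waiting cost in $[0,\eta]$.

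Let $T$ be the total mass so far. Put $M=7\alpha$ and $\bar m=\lfloor2/\delta\rfloor$. For each integer $m$ with $|m|\le\bar m$, attach a town $F_m$ of mass $TM^{\bar m-m}$ at the point $2-m\delta/2$. There $t_4-t_3=m\delta$, and only stations 3 and 4 are used.

Suppose that $p$ is an $\alpha$-equilibrium.

### B. Station 3 is near the floor

Let $m$ be the least integer with $m\delta\ge p_3-p_4-\eta$. Then $-\bar m<m\le\bar m$. Station 3 serves no $F_{m'}$ with $m'<m$, so its load is at most $3TM^{\bar m-m}$.

If $p_3\ge4\delta$, then the price $p_3-2\delta\ge p_3/2$ wins $F_{m-1}$. This earns a positive profit that is at least $M/6>\alpha$ times the current one. Hence $p_3<4\delta$, and so $p_3+\eta<\varepsilon/4$. Consequently, for $i=1,2$,
$$\text{station $i$ serves part of $A$, $B$, $C$ or $E$ only if }p_i\le v_i+\varepsilon/4\text{ there.}\tag{3}$$

### C. Stations 1 and 2 cannot both be content

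By (3), station 1 never serves $E$. It wins $C$ at every feasible price, so $R_1\ge1$. If it serves none of $A$, its load is at most 3.

Station 2 wins $E$ at the price $\varepsilon/2$. Therefore
$$\pi_2\ge\beta^2/(2\alpha)=10\beta^3 .$$
By (3), it earns at most $4\varepsilon\beta^{-2}=4\beta^3$ from $A$. It earns at most $\beta^4$ from the skeleton. So it serves part of $E$ or part of $B$.

*Case 1: station 2 serves part of $E$.* Then $p_2\le5\varepsilon/4$ by (3), which gives $\pi_2\le2\beta^2$. In town $A$ we have
$$p_2-3\varepsilon+\eta<-\varepsilon\le p_1-\varepsilon,$$
so station 1 serves none of $A$. Since $\pi_1\ge1/\alpha$, we get $p_1+\beta\ge1/(3\alpha)$, and hence $p_1>2\beta$. Station 2 can then win $B$ at the price $\beta/2$. So $R_2\ge\beta/2=10\alpha\beta^2>\alpha\pi_2$, a contradiction.

*Case 2: station 2 serves part of $B$ and none of $E$.* Its load is at most $2\beta^{-2}$, so $p_2\ge5\varepsilon$. Station 1 can then win $A$ at the price $0$ and earn at least $a_1\beta^{-2}=1/\beta$. Hence $\pi_1\ge20$.

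Without $A$, station 1 earns at most $3(1+\beta)<4$. So it serves part of $A$, and $p_1\le5\varepsilon/4$ by (3). In town $B$ we now have
$$p_1-2\beta+\eta<-\beta\le p_2-\beta .$$
Thus station 2 serves none of $B$, a contradiction. ∎

## Appendix E: Proof of Theorem 4

### A. Nested markets

Fix $m_0>0$ and a large $M$, and put $m_j=m_0M^j$. We need disjoint sets $Z_1,\dots,Z_n$ of masses $m_1,\dots,m_n$, with the rest of the road having mass $m_0$, such that
$$t_1=\dots=t_j\le t_i-2\quad\text{on }Z_j,\text{ for all }i>j.\tag{4}$$

*On a tree.* Take the highway $[1,n]$. At each integer $i$, attach a side road of length $i$ with station $i$ at its end. Let $m_0$ be the total length of these roads, and attach a town $Z_j$ of mass $m_j$ at the point $j$. The distance from this point to station $i$ is $|i-j|+i$. It equals $j$ for $i\le j$ and is at least $j+2$ for $i>j$. So (4) holds, and $\Delta=2n$.

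*On the directed line of Remark 1.* Let $m_0=2(n-1)$, $x_n=m_n$, and $x_j=x_{j+1}+2+m_j$ for $j<n$. The road is $[0,x_1]$. Take $Z_n=[0,x_n]$ and $Z_j=[x_{j+1}+2,x_j]$. Again (4) holds. Lemma 1 and rule (1) apply, since their proofs use only that the $t_i$ are bounded and measurable.

### B. The lower bound

Let $M>32n^2P$. Then $m_0+\dots+m_j\le m_jM/(M-1)\le2m_j$. Put $\sigma=m_1/(2n\Lambda)<1$, and let $\eta\le\sigma^n/M$. By (1) and (4),
$$\text{station $j$ wins $Z_j$ at any price $s\in[0,1]$ with $s+\eta<p_i$ for all $i<j$.}\tag{5}$$

Suppose that $p$ is an $\alpha$-equilibrium with $\alpha<n$. We first show by induction that $p_j\ge\sigma^j$. By (5), station $j$ wins $Z_j$ at the price $\sigma^{j-1}/2$. Hence $np_j\Lambda\ge m_1\sigma^{j-1}/2$, as required.

Let $\ell=\min_jp_j$, so that $\eta\le\ell/M$. Every station can win $Z_n$ at the price $\ell-2\eta$. Thus
$$R_j\ge(1-2/M)\,\ell m_n\qquad\text{for all }j.\tag{6}$$

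*Case 1: all prices are at most $\ell+n\eta$.* Some station has load at most $\Lambda/n$. By (6), it can multiply its profit by at least
$$n\,\frac{(1-2/M)(1-1/M)}{1+n/M}.$$
This exceeds $\alpha$ for large $M$.

*Case 2: some price exceeds $\ell+n\eta$.* Then two consecutive prices in sorted order differ by more than $\eta$. Let $S$ be the set of stations below the first such gap. Their prices are at most $\ell+n\eta\le2\ell$. Let $k$ be the smallest index in $S$, and let $j$ be a cheapest station outside $S$.

On $Z_k,\dots,Z_n$ we have $t_k\le t_j$, and also $p_k+\eta<p_j$. So station $j$ serves none of these sets, and its load is at most $2m_k/M$. By (6),
$$\ell m_n/2\le2np_jm_k/M .$$

Every station $i<k$ lies outside $S$ and charges at least $p_j$. By (5), station $k$ wins $Z_k$ at the price $p_j/(2P)$. Its current profit is at most $2\ell\cdot2m_n$, so
$$p_jm_k/(2P)\le4n\ell m_n .$$
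The last two inequalities give $M\le32n^2P$, a contradiction.

### C. High caps

Let $p$ maximize $W(p)-(\Lambda/n)\sum_ip_i$ over $[0,P]^n$. This objective is unchanged by adding a constant to all prices, so we may assume that some price equals $P$. By the first-order condition, every station with a positive price has load at least $\Lambda/n$.

In particular, a station charging $P$ has positive load. By (1), every price is then at least $P-\Delta-\eta\ge P/n>0$. So every load is at least $\Lambda/n$.

A price cut multiplies a station's load by at most $n$ and does not raise its margin. A price increase multiplies its margin by at most $n$ and does not raise its load. Hence $p$ is an $n$-equilibrium. ∎

## Appendix F: Proof of Lemma 2

If $r=0$, take $w=\bar p$. Assume $r>0$, and let $a$ be the common margin at the floor. Let $s^*$ be a best response of station $i$ to $\bar p$. Put
$$p^*=(s^*,\bar p_{-i}),\qquad y^*=D_i(p^*),\qquad b=s^*+a,$$
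so that $by^*=\alpha r$. Further, put
$$\theta=r/b=y^*/\alpha,\qquad \bar y=y^*-n\theta>0,\qquad J=U\setminus\{i\}.$$
Let $\mathcal B$ be the box of vectors $0\le p\le p^*$ that equal $\bar p$ outside $U$.

### A. A starting point

Let $p^0$ maximize
$$L(p)=W(p)-\bar y\,p_i-\theta\sum_{j\in J}p_j$$
over $\mathcal B$, and let $S=\{j\in J:p_j^0<P\}$. The first-order conditions give $D_j(p^0)\le\theta$ for $j\in S$.

The stations outside $S\cup\{i\}$ have the same prices at $p^0$ as at $p^*$. By Lemma 1, their loads at $p^0$ are no larger. So $S\cup\{i\}$ has total load at least $y^*$ at $p^0$, and
$$D_i(p^0)\ge y^*-(n-1)\theta=\bar y+\theta .$$
Thus $\partial_iL(p^0)>0$, which forces $p_i^0=s^*$.

If $s^*=0$, then $b=a$ and we can take $w=p^0$. Indeed, station $i$ has load at least $\theta$, and by the first-order condition so does every $j\in J$ with $p_j^0>0$. Each of them earns at least $a\theta=r$. From now on, assume $s^*>0$.

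### B. A potential with bounded slopes

Define the continuous function
$$H(p)=\bar y\,p_i+L(p)-\max\{L(p'):p'\in\mathcal B,\ p'\le p\}$$
on $\mathcal B$. Then $H(p)\le\bar y\,p_i$ everywhere, and $H(p^0)=\bar y\,s^*$.

Let $p\in\mathcal B$, $j\in U$ and $0<h\le p_j$. Let $u$ be $p$ with its $j$th coordinate lowered by $h$. Write $\theta_j=\theta$ for $j\in J$, and $\theta_i=0$. We claim that
$$H(p)-H(u)\le W(p)-W(u)-\theta_jh,\tag{7}$$
$$H(p)-H(u)\le(y^*-\theta)h.\tag{8}$$

Inequality (7) holds because the maximum in $H(p)$ is over a larger set than the maximum in $H(u)$.

For (8), we combine supermodularity with translation invariance, as is standard for L-convex functions [14]. Below, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Let $u'$ attain the maximum in $H(u)$, and put $p'=(u'+h\mathbf1)\wedge p$. Then $p'\in\mathcal B$ and $p'\le p$. Apply supermodularity to $u'+h\mathbf1$ and $p$, and subtract $h\Lambda$ from both sides:
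$$W(p')+W\big(u'\vee(p-h\mathbf1)\big)\ge W(u')+W(p).$$
Since $u'\vee(p-h\mathbf1)\le u$ and $W$ is nondecreasing, this gives $W(p')-W(u')\ge W(p)-W(u)$. Also $p'-u'\le h\mathbf1$. Therefore
$$
\begin{aligned}
H(p)-H(u)&\le W(p)-W(u)-\big(L(p')-L(u')\big)\\
&\le\big(\bar y+(n-1)\theta\big)h=(y^*-\theta)h .
\end{aligned}
$$

### C. The protecting prices

Define the left-continuous function
$$\psi(s)=\begin{cases}\min\{y^*,\,r/(s+a)\},&0<s\le s^*,\\ 0,&s>s^*,\end{cases}$$
and let $\Psi(s)=\int_0^s\psi$.

The function $z\mapsto\min\{y^*,r/z\}$ is nonincreasing. So its mean over $[a,b]$ is at most its mean over $[0,b]$, which equals $\theta(1+\ln\alpha)$. Hence $0\le\Psi\le s^*\theta(1+\ln\alpha)$.

Let $w$ maximize $H(p)-\sum_{j\in U}\Psi(p_j)$ over $\mathcal B$. Comparing with $p^0$ and using (2), we obtain
$$\bar y\,w_i\ge H(w)\ge s^*\theta\,\big(\alpha-n-n(1+\ln\alpha)\big)>0 .$$
So $w_i>0$.

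It remains to show that every $j\in U$ with $w_j>0$ earns at least $r$. Lower $w_j$ by $h$ and let $h\downarrow0$. The optimality of $w$, together with (7) and (8), gives
$$\psi(w_j)\le D_j(w)-\theta_j,\qquad\psi(w_j)<y^* .$$

- If $w_j\le s^*$, the second inequality gives $\psi(w_j)=r/(w_j+a)$. The first then gives $\pi_j(w)\ge r$.
- If $w_j>s^*$, then $j\in J$. The first inequality gives $D_j(w)\ge\theta$, so $\pi_j(w)\ge b\theta=r$. ∎

## Appendix G: Proof of Theorem 5

Start with $U_1=\{1,\dots,n\}$, $\bar p^1=P\mathbf1$ and $w^0=0$. In round $k=1,\dots,n$, do the following.

1. Choose $i_k\in U_k$ that maximizes $R_i(\bar p^k)$, and put $r_k=R_{i_k}(\bar p^k)/\alpha$.
2. Let $v^k$ be the vector given by Lemma 2 for $U_k$, $\bar p^k$ and $i_k$. Put $w^k=w^{k-1}\vee v^k$.
3. Obtain $\bar p^{k+1}$ from $\bar p^k$ by setting coordinate $i_k$ to $w^k_{i_k}$. Put $U_{k+1}=U_k\setminus\{i_k\}$.

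By induction, $w^k\le\bar p^{k+1}$, with equality outside $U_{k+1}$. The vectors $w^k$ increase, and the vectors $\bar p^k$ decrease. Since each $R_j$ is nondecreasing in the other prices and the sets $U_k$ shrink, we have $r_1\ge\dots\ge r_n$.

We claim that $\pi_j(w^k)\ge r_k$ for $j=i_k$ and for every $j\in U_k$ with $w_j^k>0$. We argue by induction on $k$.

- If $v_j^k\ge w_j^{k-1}$, then $w^k\ge v^k$ with the same $j$th coordinate. So $\pi_j(w^k)\ge\pi_j(v^k)\ge r_k$ by Lemma 2.
- Otherwise $w_j^k=w_j^{k-1}>0$, and so $k>1$. The induction hypothesis gives $\pi_j(w^k)\ge\pi_j(w^{k-1})\ge r_{k-1}\ge r_k$.

Let $p=w^n=\bar p^{n+1}$, and consider station $i=i_k$. We have $w^k\le p\le\bar p^k$ and $p_i=w_i^k$. Hence
$$R_i(p)\le R_i(\bar p^k)=\alpha r_k\le\alpha\,\pi_i(w^k)\le\alpha\,\pi_i(p).$$
So $p$ is an $\alpha$-equilibrium. ∎

## References

[1] W. Yuan, J. Huang, and Y. J. Zhang, "Competitive charging station pricing for plug-in electric vehicles," arXiv:1511.07907, 2015.

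[2] C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, "On Hotelling's 'Stability in competition'," *Econometrica*, vol. 47, 1979.

[3] M. J. Osborne and C. Pitchik, "Equilibrium in Hotelling's model of spatial competition," *Econometrica*, vol. 55, 1987.

[4] P. Heijnen and A. R. Soetevent, "Price competition on graphs," *Journal of Economic Behavior and Organization*, vol. 146, 2018.

[5] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Mathematics of Operations Research*, vol. 32, 2007.

[6] M. Babaioff, B. Lucier, and N. Nisan, "Bertrand networks," in *Proc. ACM EC*, 2013.

[7] M. Hajiaghayi and S. Shin, "Settling the time and structural complexity of Bertrand networks," arXiv:2611.22216, 2026.

[8] M. Armstrong and J. Vickers, "Patterns of competitive interaction," *Econometrica*, vol. 90, 2022.

[9] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, and C. Waldmann, "Existence and complexity of approximate equilibria in weighted congestion games," arXiv:2002.07466, 2020.

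[10] U. Bhaskar and S. Pyne, "Nearly tight bounds on approximate equilibria in spatial competition on the line," arXiv:2405.04696, 2024.

[11] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song, "Equilibrium pricing in oligopolistic data markets," arXiv:2608.14018, 2026.

[12] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[13] D. M. Topkis, *Supermodularity and Complementarity*. Princeton University Press, 1998.

[14] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.
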